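# Distinguishing Synchronous Relational Patterns by Counting Substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known equivalence tests for relational patterns are tailored to particular relations and often depend on the alphabet size. We show that a general test exists if each word is counted once for every substitution that generates it. The test applies to *synchronous* patterns. Their variables may be linked by arbitrary automatic relations, by reversal (subject to a condition on reading directions), and by Presburger constraints on letter counts.

We prove that two synchronous patterns with different counts already differ on a word of computably bounded length. Hence multiplicity equivalence of synchronous patterns is decidable, and so is language equivalence of unambiguous ones. This holds over every finite alphabet, with or without erasing. For mixtures of equality, equal length and reversal, the bound is polynomial when groups of related variables have bounded size. In contrast, inclusion of unambiguous synchronous patterns is undecidable, as is emptiness without the condition on reading directions.

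**Keywords:** pattern languages, equivalence problem, ambiguity, automatic relations, teaching sets

## 1. Introduction

A pattern is a string of terminal symbols and variables. Its language is obtained by substituting words for the variables, either non-empty words (Angluin, 1980) or arbitrary ones (Shinohara, 1982). In classical patterns, the only dependency between two substituted words is equality. The relational patterns of Geilke and Zilles (2011) admit other dependencies. For instance, one word may have to be the reversal of another, be shorter than it, or contain more $a$'s.

Holte, Mousawi, and Zilles (2022) asked when the non-equivalence of two relational patterns is witnessed by short strings. Write $L^{(z)}(\pi)$ for the set of words that $\pi$ generates from substituted words of length at most $z$. The property in question is

$$L(\pi)=L(\pi')\iff L^{(z)}(\pi)\subseteq L(\pi')\ \text{ and }\ L^{(z)}(\pi')\subseteq L(\pi). \tag{$*$}$$

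They linked $(*)$ to machine teaching. For non-erasing patterns, they proved it with $z=2$ for equal length over at least three letters, and refuted it with $z=3$ for reversal over two letters.

Later work has treated further individual relations. Mousawi and Zilles (2025) handled erasing equal-length patterns over at least three letters. Jansen et al. (2026) examined ten relations. They decided non-erasing equivalence for abelian equivalence and commutation, among others, and left it open for reversal and alphabet permutation. There is an obstacle to any general theorem: equivalence of erasing patterns is undecidable once equality is combined with regular constraints or with length constraints (Nowotka and Wiedenhöft, 2024, 2025).

The counterexample for reversal relies on *ambiguity*, that is, on words generated by several substitutions (cf. Mateescu and Salomaa, 1994). We show that, for a broad class of relations, equivalence becomes decidable when ambiguity is either excluded or counted. The class is built from automatic relations, which also underlie the path queries of Barceló et al. (2012).

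Firstly, Section 3 states the main theorem. From two synchronous patterns one can compute a length bound such that, if they generate some word a different number of times, they do so for a word within the bound. For unambiguous synchronous patterns, this gives $(*)$ with a computable $z$ that depends on the patterns. It also yields computable teaching sets for suitable non-erasing classes of such patterns. The theorem covers all three relations of Holte et al. and all examples above.

Secondly, Sections 4 and 5 prove the theorem. The main step is structural: if the counts differ at length $m$, then they differ on a word of length $m$ made of $O(\log m)$ periodic pieces.

Thirdly, Section 6 gives the explicit bound $n^{O(g)}$ for two patterns of length at most $n$ that use only equality, equal length and reversal, in groups of at most $g$ variables. Finally, Section 7 proves two undecidability results that delimit the main theorem.

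The closest earlier results come from automata theory. Multiplicity equivalence is decidable for finite automata (Schützenberger, 1961) and for multitape automata (Harju and Karhumäki, 1991). The latter result compares tuples of words, whereas a pattern hides the boundaries between its variables. Balaji et al. (2023) note the corresponding need for a middle marker when that result is applied to linear grammars. Bostan et al. (2020) decide inclusion for weakly unambiguous Parikh automata by counting the words in an intersection. Such automata cannot compare two factors letter by letter, and for our unambiguous patterns inclusion is undecidable.

Our proof takes an extremal witness and shows that few simple summands cannot produce it. This strategy is familiar from polynomial identity testing (Shpilka and Volkovich, 2015). The reduction to few periodic pieces is in the spirit of Shirshov's (1957) height theorem. The new ingredient is a way to cancel all placements of the hidden boundaries simultaneously, using random local changes with algebraic coefficients.

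## 2. Preliminaries

Let $\Sigma$ be a finite alphabet. For a word $w$, we write $w[i]$ for its $i$th letter, $\tilde w$ for its reversal, and $|w|_\sigma$ for its number of $\sigma$'s. The *Parikh vector* of $w$ is $(|w|_\sigma)_{\sigma\in\Sigma}$. A *rearrangement* of $w$ is a word with the same Parikh vector. For an integer vector $a$, we write $|a|$ for its $\ell_1$-norm.

The *column word* of a tuple of words is obtained by writing them one below the other, aligned on the left and padded with blanks on the right. Its rows are called *tracks*. A relation is *automatic* if the column words of its tuples form a regular language. It is *length-preserving* if, in each of its tuples, all words have the same length. Automatic relations are effectively closed under Boolean combinations.

**Definition 1** *A* relational pattern *is a pair $\pi=(p,R)$. Here $p$ is a string of terminals and pairwise distinct variables, and $R$ is a finite set of constraints of two kinds.*

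1. *An* automatic constraint *$r(y_1,\dots,y_j)$ has an automatic relation $r$, and each $y_i$ is a variable $x$ or its mirror $\tilde x$.*
2. *A* counting constraint *is a Presburger formula in the numbers $|x|_\sigma$.*

*A substitution $\theta$ maps the variables to $\Sigma^*$. It is* legal *if it satisfies $R$, where $\tilde x$ denotes the reversal of $\theta(x)$. We set $L(\pi)=\{\theta(p)\mid\theta\text{ is legal}\}$.*

The non-erasing case is obtained with the counting constraints $|x|\ge1$. Join two variables if they occur in a common automatic constraint. The resulting connected components are the *groups* of $\pi$.

**Definition 2** *A relational pattern is* synchronous *if each of its groups satisfies at least one of the following conditions.*

- *(D) No variable of the group occurs in automatic constraints both plain and mirrored.*
- *(L) All automatic relations used in the group are length-preserving.*

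Counting constraints are unrestricted and may link different groups. In particular, the following patterns are synchronous:

- all patterns over automatic relations without mirrors, including equality, equal length, prefix, lexicographic order, alphabet permutation and bounded edit distance;
- all patterns that mix equality, equal length, reversal and reverse complement;
- any of these with regular types and counting constraints added, such as abelian equivalence, "shorter than" and "more $a$'s than".

**Definition 3** *The* multiplicity *$\#_\pi(w)$ is the number of legal $\theta$ with $\theta(p)=w$. The pattern $\pi$ is* unambiguous *if $\#_\pi(w)\le1$ for all $w$. Given positive rational weights $\rho(x,\sigma)$, let*

$$\#_{\pi,\rho}(w)=\sum_{\theta\text{ legal},\ \theta(p)=w}\ \prod_{x,\sigma}\rho(x,\sigma)^{|\theta(x)|_\sigma}.$$

*A* pattern series *is a finite $\mathbb Q$-linear combination of functions $\#_{\pi,\rho}$ with $\pi$ synchronous.*

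**Example 1** *The unconstrained erasing pattern $x_1ax_2$ generates each word $w$ exactly $|w|_a$ times. So does $x_1x_2$ under the constraint $|x_1|<|x_1|_a+|x_2|_a$. Thus equal multiplicities can arise from quite different factorizations.*

## 3. The Main Theorem and Its Learning-theoretic Implications

**Theorem 4** *There is an algorithm that, given $\Sigma$ and a pattern series $f$, computes a number $B(f)$ with the following property. If $f(w)=0$ for all $w$ with $|w|\le B(f)$, then $f=0$.*

The proof occupies Sections 4 and 5. We first derive some consequences.

Suppose that $L(\pi)\neq\emptyset$ and $\sum_\sigma\rho(x,\sigma)<1$ for every $x$. Draw the words $\theta(x)$ independently, at each step appending $\sigma$ with probability $\rho(x,\sigma)$ and stopping with the remaining probability. Conditioned on legality, $\theta(p)$ has a distribution proportional to $\#_{\pi,\rho}$. We call it the *distribution of $(\pi,\rho)$*.

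**Corollary 5** *For synchronous patterns $\pi,\pi'$, the following questions are decidable.*

1. *Is $\#_\pi=\#_{\pi'}$?*
2. *Given that both patterns are unambiguous, is $L(\pi)=L(\pi')$? In this case $(*)$ holds with $z=B(\#_\pi-\#_{\pi'})$.*
3. *Do $(\pi,\rho)$ and $(\pi',\rho')$ have the same distribution?*

**Proof** Each value of a pattern series is computable, which gives 1. For 2, the multiplicities are the characteristic functions of the languages. Moreover, a word of length at most $z$ can only arise from substituted words of length at most $z$. For 3, find some $u\in L(\pi)$ and test whether $\#_{\pi',\rho'}(u)\,\#_{\pi,\rho}-\#_{\pi,\rho}(u)\,\#_{\pi',\rho'}$ is zero. ■

A *teaching set* for a language is a set of labelled words consistent with that language and with no other in the class (Goldman and Kearns, 1995). Sets $T(L)\subseteq L$ are *non-clashing* if $T(L)\subseteq L'$ and $T(L')\subseteq L$ together imply $L=L'$ (Kirkpatrick et al., 2019). The next result follows the connection between equivalence and teaching found by Holte et al. (2022).

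**Corollary 6** *Let $\Pi$ be a decidable set of unambiguous non-erasing synchronous patterns with non-empty languages, over a fixed alphabet and finitely many fixed relations. Then finite teaching sets, and finite non-clashing sets of positive examples, can be computed for the languages of $\Pi$.*

**Proof** Up to renaming, $\Pi$ has finitely many patterns of length at most $n$. Let $b(n)\ge n$ bound $B(\#_\pi-\#_{\pi'})$ for all pairs of them. If the shortest word of $L$ has length $n$, put $T(L)=\{w\in L\mid |w|\le b(n)\}$.

Suppose $T(L)\subseteq L'$ and $T(L')\subseteq L$. Then both languages have the same shortest length $n$, so their patterns have length at most $n$. They agree up to length $b(n)$, and hence are equal. By the same argument, all words of length at most $b(n)$, with their labels, form a teaching set. ■

## 4. Witnesses With Few Defects

A position $i\le|w|-P$ is a *$P$-defect* of $w$ if $w[i]\ne w[i+P]$. A word without $P$-defects has period $P$.

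**Theorem 7** *From a pattern series $f$ one can compute $P$ and $C$ such that the following holds for every $m$. If $f$ is non-zero on some word of length $m$, then it is non-zero on a word of length $m$ with at most $C\log(m+2)$ $P$-defects.*

The argument has three steps.

1. On words of length $m$, the series $f$ is a sum of polynomially many terms, one for each placement of the variable boundaries.
2. If an extremal witness $w$ has many defects, then each term can be cancelled in many places by a formal linear combination of local changes to $w$.
3. A random choice of changes cancels all terms at once. This contradicts extremality, which keeps their sum non-zero.

We begin with a normal form.

**Definition 8** *A* frame *consists of slots $1,\dots,k$, a reading direction for each slot, and a partition of the slots into* bundles*. It also has a regular language for each bundle, a Presburger set $S\subseteq\mathbb N^{k|\Sigma|}$, and positive rational weights $\rho(j,\sigma)$.*

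*A* parse *of $w$ is a factorization $w=u_1\cdots u_k$ such that*

- *the factors in each bundle have equal length;*
- *their column word, with each factor read in its own direction, lies in the language of the bundle;*
- *the tuple of Parikh vectors of $u_1,\dots,u_k$ lies in $S$.*

*The weight of the parse is $\prod_{j,\sigma}\rho(j,\sigma)^{|u_j|_\sigma}$. The* series of the frame *maps $w$ to the total weight of its parses.*

**Lemma 9** *Every pattern series is effectively a $\mathbb Q$-linear combination of series of frames.*

The proof is in Appendix A. Fix such a representation of $f$, with $s$ frames of at most $k$ slots each. Let $\Gamma$ be the set of columns over $\Sigma$ of heights $1,\dots,k$. Let $\varphi:\Gamma^*\to M$ be a morphism into a finite monoid that recognizes all bundle languages. Put

$$P=|M|!,\qquad Q=P^2 .$$

From now on, "defect" means $P$-defect. A word over $\Gamma$ of length $Q$ and period $P$ is a $P$th power, so its image under $\varphi$ is idempotent. In Sections 4 and 5, all constants, including those in $O(\cdot)$, are computable from $f$.

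**Lemma 10** *There is a constant $d$ such that every $U\in\Gamma^*$ has a rearrangement $U'$ with $\varphi(U')=\varphi(U)$ and at most $d$ defects. Moreover, $U'$ agrees with $U$ in the first $P$ and the last $P$ columns.*

This follows from a standard argument for Parikh's (1966) theorem; see Appendix B. The next lemma is the source of all cancellations.

**Lemma 11** *Let $\mathbb K$ be an algebraically closed field, $\Omega\subseteq\mathbb K$ an infinite set, and $g\ge1$. Let $m_J$, for $J\subseteq\{1,\dots,g\}$, be elements of a finite-dimensional unital $\mathbb K$-algebra, with $m_{\{1,\dots,g\}}=1$. Define*

$$X(c,\varepsilon)=\sum_J c^{|J\cap\{1\}|}\,\varepsilon^{|J\setminus\{1\}|}\,m_J .$$

*Then some product $X(c_1,\varepsilon_1)\cdots X(c_n,\varepsilon_n)$ with $c_i\in\mathbb K$ and $\varepsilon_i\in\Omega$ is zero.*

**Proof** Let the algebra act on itself by left multiplication. Among all non-empty products of the given form, choose $Y$ of minimum rank $\ell$. Suppose that $\ell>0$, and let $W$ be the image of $Y$. By minimality, $Y^2$ and $YX(c,\varepsilon)Y$ have rank $\ell$. Therefore $\det(Y|_W)\neq0$, and

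$$\Delta(c,\varepsilon)=\det\big(YX(c,\varepsilon)|_W\big)\ne0\qquad\text{for all }c\in\mathbb K,\ \varepsilon\in\Omega .$$

In the polynomial $\Delta$, the coefficient of $c^\ell\varepsilon^{\ell(g-1)}$ is $\det(Y|_W)$. Since $\Omega$ is infinite, $\Delta(\cdot,\varepsilon)$ has degree $\ell$ for some $\varepsilon\in\Omega$. It then has a root in $\mathbb K$, a contradiction. ■

We take $\mathbb K$ to be the algebraic closure of $\mathbb Q(\xi)$, which is a computable field. Let $\nu$ be a valuation on $\mathbb K$ extending the order of vanishing at $\xi=0$. Thus $\nu(\xi)=1$, $\nu(0)=\infty$, and non-zero rationals have valuation $0$.

**Layouts and strips.** Fix a length $m\ge1$ at which $f$ does not vanish identically. A *layout* $\tau$ is a frame together with slot lengths that sum to $m$ and are equal within each bundle. There are at most $T=s(m+1)^k$ layouts.

Let $\chi_\tau(u)$ be the weight of the factorization of $u$ prescribed by $\tau$ if it is a parse, and $0$ otherwise. On $\Sigma^m$, the series $f$ is a linear combination of the $\chi_\tau$. Each $\chi_\tau(u)$ depends only on the Parikh vectors of the slots and on the $\varphi$-images of the column words of the bundles.

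The columns of a bundle are indexed by *times*. A *strip* of $\tau$ is an interval of times in one bundle. We identify it with the set of positions it occupies. This set consists of one interval for each slot of the bundle, and these intervals are the tracks of the strip.

**The witness and its edits.** Let $\mathrm{Def}(u)$ be the set of defects of $u$, and let $\psi(u)=\sum_{i\in\mathrm{Def}(u)}i^2$. Among the words of length $m$ on which $f$ is non-zero, choose $w$ with $|\mathrm{Def}(w)|$ minimum and, subject to this, with $\psi(w)$ maximum.

An *edit* $a$ is a word $w_a\in\Sigma^m\setminus\{w\}$ together with a coefficient $c_a\in\mathbb K$. Its *support* is the set of positions within distance $P$ of a position where $w_a$ differs from $w$. An edit *meets* a strip if its support does. Put $\delta(a)=|\mathrm{Def}(w_a)|-|\mathrm{Def}(w)|$.

A set $E$ of edits is *disjoint* if the supports are pairwise disjoint. For $A\subseteq E$, let $w_A$ result from applying all edits in $A$, and let $c_A=\prod_{a\in A}c_a$. No pair of positions at distance $P$ is affected by two edits of $E$. Hence the changes to $|\mathrm{Def}|$ and to $\psi$ are additive over $A$. For a function $\chi$ on $\Sigma^m$, define

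$$Z_E(\chi)=\sum_{A\subseteq E}c_A\,\chi(w_A).$$

Let $E_0$ be a disjoint set of edits supported inside a strip of $\tau$. We say that $E_0$ *cancels* the strip if $Z_E(\chi_\tau)=0$ for every disjoint $E$ whose edits meeting the strip are exactly those of $E_0$.

A *move* replaces the column word $U$ of a strip of $w$ by a rearrangement $U'\ne U$. We require that $\varphi(U')=\varphi(U)$ and that the first $P$ and last $P$ columns stay the same. One changed track is designated as the *lead*. Performing the replacement on a single changed track, with some coefficient, gives an edit supported inside that track. We call it an edit *of the move*.

**Lemma 12** *One can compute a number $H$ and a finite set $\mathcal C\subseteq\mathbb K$, independent of $m$, with the following property. Every strip that contains $H$ pairwise disjoint moves is cancelled by a set of edits of these moves. All their coefficients lie in $\mathcal C$, and those on non-lead tracks have valuation greater than $d$.*

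**Proof** A *profile* consists of a number $g\le k$, an idempotent $e\in M$, and elements $m_J\in eMe$ for $J\subseteq\{1,\dots,g\}$, with $m_{\{1,\dots,g\}}=e$. Let $n_1$ be the number of profiles. Apply Lemma 11 to each profile, in the algebra $e\,\mathbb K[M]\,e$ and with $\Omega=\{\xi^j\mid j>d\}$. A zero product for each profile can be found by exhaustive search. Let $n_0$ bound the lengths of these products, and let $\mathcal C$ contain all $c_i$ and $\varepsilon_i$ used in them.

By Ramsey's theorem, there is a computable $H$ such that every sequence of $H$ elements of $M$ has $2n_0n_1+1$ adjacent non-empty segments with the same idempotent product. Divide the strip into $H$ blocks, each containing one of the moves. We obtain $2n_0n_1+1$ adjacent segments of the strip, each containing a move, whose column words all have the same idempotent image $e$.

In each even-numbered segment, choose one move and number its changed tracks $1,\dots,g$, starting with the lead. Let $V_J$ be the column word of the segment after performing the move on the tracks in $J$ only. The elements $m_J=e\varphi(V_J)e$ form a profile, because the complete move preserves the image $e$.

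Some $n_0$ of these segments share a profile. Let $X(c_1,\varepsilon_1)\cdots X(c_n,\varepsilon_n)=0$ be the product found for it. In the $i$th such segment, for $i\le n$, give the lead edit the coefficient $c_i$ and all other edits of the move the coefficient $\varepsilon_i$. Call the resulting set $E_0$.

Let $U_A$ be the column word of the whole strip in $w_A$. Every edited segment lies between unedited segments with image $e$. Thus, for some $x,y\in M$, the following holds in $\mathbb K[M]$:

$$\sum_{A\subseteq E_0}c_A\,\varphi(U_A)=x\,X(c_1,\varepsilon_1)\cdots X(c_n,\varepsilon_n)\,y=0. \tag{1}$$

Now let $E$ be as in the definition of cancelling, and fix $A'\subseteq E\setminus E_0$. The edits in $A'$ do not touch the strip, and those in $E_0$ preserve the Parikh vector of every slot. So $\chi_\tau(w_{A\cup A'})$ depends on $A\subseteq E_0$ only through $\varphi(U_A)$. By (1), $\sum_{A\subseteq E_0}c_A\chi_\tau(w_{A\cup A'})=0$. Multiplying by $c_{A'}$ and summing over $A'$ gives $Z_E(\chi_\tau)=0$. ■

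Call an edit $a$ *safe* if $\nu(c_a)>\delta(a)$. Call it *spreading* if $\delta(a)=0$ and $\psi(w_a)>\psi(w)$. A safe edit may create defects, provided that its coefficient has high valuation. This freedom is needed because simplifying one track can force a change on another track that was already periodic.

**Lemma 13** *Let $E$ be a disjoint set of edits that are all safe or all spreading. Then $Z_E(f)\neq0$.*

**Proof** Suppose the edits are spreading. Then $f(w_A)=0$ for all $A\neq\emptyset$, by the choice of $w$, so $Z_E(f)=f(w)$.

Suppose they are safe. If $A\ne\emptyset$ and $f(w_A)\ne0$, then $\sum_{a\in A}\delta(a)\ge0$ by the choice of $w$, and hence $\nu(c_A)>0$. So $f(w)$ has valuation $0$, while every other summand of $Z_E(f)$ has positive valuation. ■

**Lemma 14** *Let $\mathcal E$ be a finite set of edits, all safe or all spreading, with supports of size at most $K$. Suppose that every layout has $n$ pairwise disjoint strips, each of which is met by at most $K$ edits of $\mathcal E$ and is cancelled by a subset of $\mathcal E$. Then $n\le(K^2+1)2^K\ln T$.*

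**Proof** Assume that $n$ is larger. Within a layout, each of the given strips shares an edit with at most $K^2$ others. We can therefore keep at least $n/(K^2+1)$ strips so that no edit meets two of them. Fix a cancelling set for each.

Pick every edit of $\mathcal E$ independently with probability $1/2$. Call a kept strip *lucky* if the picked edits that meet it are exactly its cancelling set. This has probability at least $2^{-K}$, independently for the kept strips of one layout. So a given layout has no lucky strip with probability at most

$$\exp\big(-2^{-K}n/(K^2+1)\big)<1/T .$$

Fix an outcome in which every layout has a lucky strip. Let $E$ consist of the picked edits whose supports intersect that of no other picked edit. The cancelling set of a lucky strip lies in $E$, since it is disjoint and supported inside the strip. Hence $Z_E(\chi_\tau)=0$ for every $\tau$. Thus $Z_E(f)=0$, contrary to Lemma 13. ■

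We apply Lemma 14 twice, first to densely packed defects and then to the remaining ones.

Compute $\Lambda\in\mathbb N$ with $\nu(c)\ge-\Lambda$ for all $c\in\mathcal C$. This is possible because a root of a polynomial over $\mathbb Q[\xi]$ with leading coefficient $q$ has valuation at least $-\deg q$. Put

$$D=H(\Lambda+d+P+1),\qquad \lambda=6QkD .$$

A *crowd* is an interval of at most $\lambda$ positions that contains at least $D$ defects of $w$.

**Lemma 15** *Only $O(\log(m+2))$ positions lie in crowds.*

**Proof** Take a maximal family of pairwise disjoint crowds, say $n$ of them. Every crowd intersects a member of this family, so at most $3\lambda n$ positions lie in crowds.

Let $\mathcal E$ consist of all safe edits with coefficient in $\mathcal C$ whose support lies in an interval of length at most $\lambda$. Every position lies in $O(1)$ of these supports.

Fix a layout. At least $(n-k)/k$ members of the family lie inside one common slot. They are tracks of pairwise disjoint strips. Each of these strips has at most $k\lambda$ positions and is therefore met by $O(1)$ edits of $\mathcal E$.

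Divide such a strip into $H$ substrips, each containing at least $\Lambda+d+P+1$ defects of the crowd. In each substrip, the track inside the crowd, taken as a word by itself, has more than $\Lambda+d$ defects. Apply Lemma 10 to the substrip. Afterwards every track has at most $d$ defects. In particular, the track inside the crowd changes, and we take it as the lead of this move.

The first and last $P$ columns are unchanged, so only pairs of positions inside a track are affected. Thus the lead edit has $\delta<-\Lambda$, and the other edits have $\delta\le d$. The cancelling set from Lemma 12 therefore consists of safe edits, and so lies in $\mathcal E$. Lemma 14 yields $n=O(\log(m+2))$. ■

**Proof of Theorem 7** Let $N=|\mathrm{Def}(w)|$ and $\lambda'=\lambda+6Q$. Let $W$ be the number of words over $\Gamma$ of length at most $\lambda'$, and put

$$G=kD\big(H(W+1)+2\big).$$

Let $\mathcal E$ consist of the spreading edits with coefficient in $\mathcal C$ that have the following property: there are defects $i\le j$ of $w$, with at most $G$ defects in $[i,j]$, such that every changed position is within distance $\lambda'$ of $i$ or of $j$.

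These edits have supports of size $O(1)$. Moreover, an interval with at most $G$ defects intersects only $O(1)$ of the supports. Indeed, one of $i,j$ must be within distance $\lambda'+P$ of the interval. This leaves $O(1)$ choices for $(i,j)$, and each choice accounts for $O(1)$ edits.

*Choosing strips.* Fix a layout. Some slot contains at least $N/k$ defects. In its bundle, *mark* every time whose column occupies a defect of $w$. If times $t$ and $t+P$ are both unmarked, then their columns are equal, whatever the reading directions.

There are $\lfloor N/(kG)\rfloor$ disjoint strips with exactly $G$ marked times each. By Lemma 15, all but $O(\log(m+2))$ of them avoid every crowd. Each is met by $O(1)$ edits of $\mathcal E$, since each of its tracks has at most $G$ defects. We show that every such crowd-free strip contains $H$ disjoint moves whose edits, with coefficients in $\mathcal C$, lie in $\mathcal E$. Lemmas 12 and 14 then give $N=O(\log(m+2))$, as required.

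*Finding moves.* Split the marked times of the strip into *clusters* by breaking wherever two consecutive marks are more than $6Q$ apart. If a cluster had $kD$ marks, its first $kD$ marks would lie within $\lambda$ consecutive times, and some track would contain a crowd. So each cluster has fewer than $kD$ marks and extends over at most $\lambda$ times.

Discard the first and last cluster. At least $H(W+1)$ clusters remain. Extend each by $3Q$ times on both sides to obtain its *neighbourhood*. The neighbourhoods are pairwise disjoint and have length at most $\lambda'$. The added times are unmarked, so the column word of a neighbourhood has the form

$$\alpha^3V\beta^3,$$

where $\alpha$ and $\beta$ have length $Q$ and period $P$.

Among any $W+1$ consecutive neighbourhoods, two have the same column word. Replace the earlier one by $\alpha^2V\beta^4$ and the later one by $\alpha^4V\beta^2$. On the substrip extending from the first to the second, this is a rearrangement that fixes the first and last $P$ columns. It preserves the image under $\varphi$, because $\varphi(\alpha)$ and $\varphi(\beta)$ are idempotent.

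*The edits are spreading.* Consider one track. Inside a neighbourhood, all pairs of different letters at distance $P$ lie in the central part $\alpha V\beta$, both before and after the replacement. Pairs not contained in one of the two neighbourhoods keep their letters. On this track, both neighbourhoods contain the same number $\ell$ of differing pairs.

If $\ell=0$, then in each neighbourhood the old and the new track have period $P$ and the same first $P$ letters. So the track does not change.

If $\ell>0$, then the two central parts move away from each other, regardless of the reading direction. In $w$, defects $i_1,\dots,i_\ell$ move $Q$ positions to the left, and defects $j_1,\dots,j_\ell$ further right move $Q$ positions to the right. The number of defects is unchanged, and $\psi$ increases by

$$2Q\sum_{t=1}^{\ell}(j_t-i_t)+2\ell Q^2>0 .$$

With any coefficient from $\mathcal C$, this edit lies in $\mathcal E$, as witnessed by $i_1$ and $j_1$.

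Every cluster contains a mark, so $\ell>0$ on at least one track. The replacement is therefore a move, with any changed track as its lead. Disjoint batches of $W+1$ consecutive neighbourhoods give $H$ disjoint moves. ■

## 5. Witnesses of Bounded Length

Theorem 7 limits the number of periodic pieces in a witness. We next limit their lengths. It is essential that the following bound is polynomial in the number of pieces.

**Lemma 16** *There is a constant $C'$ with the following property. Let $v_1,\dots,v_h$ be words whose lengths divide $P$, and let $F(e)=f(v_1^{e_1}\cdots v_h^{e_h})$ for $e\in\mathbb N^h$. If $F\ne0$, then $F(e)\neq0$ for some $e$ with $|e|\le(h+1)^{C'}$.*

**Proof** We use two standard facts.

First, every Presburger set is effectively a finite disjoint union of sets $\{c+\sum_iz_ip_i\mid z_i\in\mathbb N\}$ with linearly independent $p_i$ (Eilenberg and Schützenberger, 1969; Ito, 1969). By splitting frames, we may assume that each set $S$ has this form.

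Second, let a rational polyhedral cone in the non-negative orthant have primitive extreme-ray generators $\gamma_1,\dots,\gamma_n$. Then the generating function of its integer points is $A(x)/\prod_i(1-x^{\gamma_i})$, where $A$ is a polynomial of degree at most $\sum_i|\gamma_i|$. This follows by partitioning the cone into relatively open simplicial cones on the same rays (Stanley, 2012, Section 4.5).

Below, "polynomial" as a bound means bounded by a polynomial in $h$ that is computable from $f$.

*Decomposing parses.* Fix a frame. A *candidate* is a vector $e$ together with a factorization of $v_1^{e_1}\cdots v_h^{e_h}$ that satisfies all conditions on a parse, except possibly membership in $S$. Label the positions of $v_i^{e_i}$ with $i$. A *run* is a maximal time interval of a bundle during which no track changes its label. There are at most $h+k$ runs in total, and the column word of each has period $P$.

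Call a run *long* if it has at least $Q$ columns. Duplicating the first $Q$ columns of a long run gives another candidate, because their image is idempotent and each $|v_i|$ divides $Q$. The operation can be reversed in any run with at least $2Q$ columns.

Call a candidate *reduced* if all its runs have fewer than $2Q$ columns. Every candidate arises uniquely from a reduced one by performing $y_j\ge0$ duplications in its $j$th long run. One such duplication adds a fixed vector $a_j\neq0$ to $e$ and a fixed vector $b_j$ to the tuple of Parikh vectors, with $|a_j|,|b_j|\le kQ$. There are finitely many reduced candidates. Their exponent vectors $e^0$ and Parikh tuples $b^0$ have norm $O(h)$.

Write $\rho^b$ for the weight belonging to a Parikh tuple $b$. The series $\Phi(t)=\sum_eF(e)t^e$ is then a linear combination, over all frames and reduced candidates, of the series

$$\rho^{b^0}t^{e^0}\sum_{(y,z)}\ \prod_j\big(\rho^{b_j}t^{a_j}\big)^{y_j}. \tag{2}$$

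Here $(y,z)$ ranges over the non-negative integer solutions, with $y_0=1$, of

$$y_0(b^0-c)+\sum_jy_jb_j-\sum_iz_ip_i=0. \tag{3}$$

Note that $y$ determines $z$.

*Bounding degrees.* Regard $y_0$ as a further non-negative unknown. System (3) has $k|\Sigma|$ equations at most, and $O(h)$ unknowns. Each extreme ray of its solution cone is determined by its support, which has size at most $k|\Sigma|+1$. So there are polynomially many extreme rays. By Cramer's rule, their primitive generators have norm $O(h)$, and norm $O(1)$ if $y_0=0$. A generator with $y_0=0$ has $y\ne0$, since the $p_i$ are independent.

Apply the second fact, and extract the part of the generating function with $y_0=1$. The result has a numerator of polynomial degree, and its denominator involves only the rays with $y_0=0$. Substitute $\rho^{b_j}t^{a_j}$ for the variable of $y_j$, and $1$ for the variable of $z_i$. This writes (2) as a fraction whose numerator has polynomial degree. Its denominator is a product of polynomially many binomials

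$$1-\rho^bt^a\qquad\text{with }a\ne0\text{ and }|a|,|b|=O(1).$$

Over all frames, there are only polynomially many distinct binomials of this form. So all series (2) have a common denominator $\Psi$ of polynomial degree, with $\Psi(0)=1$. Then $\Psi\Phi$ is a polynomial of polynomial degree. If $\Phi\ne0$, its terms of lowest degree are also those of $\Psi\Phi$. The claim follows. ■

**Proof of Theorem 4** Suppose $f\ne0$, and let $m$ be the least length of a word on which $f$ is non-zero. By Theorem 7, some such word $w$ of length $m$ has $N\le C\log(m+2)$ defects.

Cutting $w$ after each defect leaves $N+1$ pieces of period $P$. Each piece is a power of a word of length $P$, followed by fewer than $P$ letters. Thus $w=v_1^{e_1}\cdots v_h^{e_h}$ with $|v_i|\in\{1,P\}$ and $h\le P(N+1)$. Lemma 16 and the minimality of $m$ give

$$m\le P\big(PC\log(m+2)+P+1\big)^{C'} .$$

This inequality fails for all $m$ beyond a threshold computable from $P$, $C$ and $C'$. Let $B(f)$ be that threshold. ■

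## 6. The Equality, Equal-Length, and Reversal Relations

The bound just obtained is very large. For the three relations studied by Holte et al. (2022), single-letter edits suffice and give an explicit bound.

**Theorem 17** *Let $\pi_1,\dots,\pi_s$ be erasing or non-erasing patterns of length at most $n$, where $n\ge2$. Suppose they use only equality, equal length and reversal, in groups of size at most $g$. If a linear combination $f$ of the $\#_{\pi_i}$ is non-zero, then it is non-zero on a word of length $(n+\log s)^{O(g)}$. The implied constant is absolute.*

**Proof** We may assume $1\le g\le n$. Let $m$ be the least length at which $f$ is non-zero. Fix $a\in\Sigma$, and choose a witness $w$ of length $m$ with the fewest letters other than $a$, say $N$.

Assign a number $c_i$ to each of these $N$ positions. For a set $A$ of them, let $w_A$ result from overwriting the positions in $A$ with $a$. Put $Z(\chi)=\sum_Ac_A\chi(w_A)$. By the choice of $w$, we have $Z(f)=f(w)\ne0$.

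On $\Sigma^m$, the function $f$ is a combination of at most $T=s(m+1)^n$ indicator functions $\chi$, one for each pattern and admissible choice of variable lengths. Each $\chi$ prescribes the letters at no more than $n$ terminal positions. It partitions the other positions into classes of size at most $2g$, and requires the word to be constant on each class.

The sum $Z(\chi)$ factors over the classes and terminal positions. Consider a class in which $w$ has a letter other than $a$. Its factor is $1+\prod c_i$ if $w$ is constant on the class, and $\prod c_i$ otherwise. Both products range over the positions of the class that do not carry $a$. There are at least $(N-n)/(2g)$ such classes.

Choose the $c_i$ independently, equal to $0$ with probability $1/(4g)$ and otherwise uniform in $\{1,-1\}$. A factor of the first kind vanishes with probability at least $\frac12(1-\frac1{4g})^{2g}\ge\frac14$. A factor of the second kind vanishes with probability at least $\frac1{4g}$. Therefore

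$$\Pr[Z(\chi)\neq0]\le\exp\big(-(N-n)/(8g^2)\big).$$

Some $Z(\chi)$ is non-zero in every outcome, so $N\le n+8g^2\ln T$.

Write $w=\sigma_1^{e_1}\cdots\sigma_h^{e_h}$ with letters $\sigma_i$ and $h\le2N+1$. We now repeat the argument of Lemma 16 in a simpler form. All groups satisfy (L), so Appendix A gives frames with at most $3n$ slots and bundles of size at most $2g$. No counting constraints are needed. Each bundle language is a single column or has the form $\Delta^*$ or $\Delta^+$, for a set $\Delta$ of columns.

In bundles of the last two forms, every run can take any positive length independently. Hence $\Phi(t)$ is a linear combination of fractions $t^{e^0}/\prod_j(1-t^{a_j})$. Each has at most $h+3n$ factors, with $1\le|a_j|\le2g$ and $|e^0|\le2g(h+3n)$. There are at most $(h+1)^{2g}$ possible vectors $a_j$. Clearing denominators gives

$$m\le4g(h+3n)(h+1)^{2g}.$$

Since $h=O\big(g^2(n\log(m+2)+\log s)\big)$ and $g\le n$, it follows that $m\le(n+\log s)^{O(g)}$. ■

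Consequently, unambiguous patterns over these three relations satisfy $(*)$ with $z=n^{O(g)}$, for every alphabet and with or without erasing.

## 7. A Note on the Limits of Decidability

Erasing patterns with equality and regular constraints are synchronous, and their language equivalence is undecidable (Nowotka and Wiedenhöft, 2024). So unambiguity cannot be dropped from Corollary 5(2). Two other extensions fail as well.

**Theorem 18** *With the alphabet as part of the input, the following problems are undecidable.*

1. *Given unambiguous synchronous patterns $\pi,\pi'$, is $L(\pi)\subseteq L(\pi')$?*
2. *Given a pattern $\pi$ as in Definition 1, not necessarily synchronous, is $\#_\pi=0$?*

**Proof** Take a deterministic Turing machine with a one-way infinite tape. A *block* is a configuration, padded with any number of empty tape cells and followed by an end marker. Let $r$ relate $b_1\cdots b_n$ to $b'_1\cdots b'_n$, for $n\ge0$, if each block $b_i'$ is the successor of the block $b_i$ and has the same length. This relation is automatic.

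Write a non-empty sequence $u$ of blocks as $u=xy=y'x'$, where $y$ and $y'$ are single blocks. Call $u$ *valid* if

$$y'\text{ is initial},\qquad y\text{ is halting},\qquad r(x,x'). \tag{4}$$

A valid sequence exists iff the machine halts on the empty input.

For 1, let $\diamond$ be a new letter. Let $\pi$ be $u\diamond u'$, where $u$ and $u'$ are equal non-empty sequences of blocks. Let $\pi'$ be $xy\diamond y'x'$, where $x,x'$ are sequences of blocks, $y,y'$ are single blocks, and (4) fails. Both patterns satisfy (D) and are unambiguous. The inclusion holds iff no valid sequence exists.

For 2, take the pattern $uxx'$ with three constraints: $r(x,x')$ holds, $u$ is $x$ followed by a halting block, and $u$ is an initial block followed by $x'$. The second is automatic in $(u,x)$, and the third is automatic in $(\tilde u,\tilde x')$. A legal substitution exists iff a valid sequence exists. ■

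## 8. Conclusions

For synchronous relational patterns, a difference in multiplicities always appears on a word of computably bounded length. This gives one equivalence test for all unambiguous synchronous patterns, whatever their relations and alphabet, although inclusion is undecidable for the same patterns.

Several questions remain. Our general bound is only shown to be computable, and we have not determined the complexity of the problem. The proof needs the alignment of related letters to be fixed by the variable lengths, so it does not cover the subsequence relation. Finally, our results on language equivalence assume unambiguity. They do not settle the conjecture of Holte et al. (2022) on arbitrary reversal patterns over five or more letters.

## Appendix A. Proof of Lemma 9

**Lemma 9** *Every pattern series is effectively a $\mathbb Q$-linear combination of series of frames.*

**Proof** It suffices to treat one function $\#_{\pi,\rho}$. Each terminal becomes a bundle with one slot, a one-letter language, and weight $1$. For each group, we divide the substitutions into finitely many disjoint cases and cut the variables into slots. Each combination of cases gives one frame.

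*Groups satisfying (D).* Read each variable in the direction in which the automatic constraints use it, or forward if none does. The conjunction of these constraints is then a single automatic relation. Fix a deterministic automaton for it, with initial state $q_0$.

Let $\ell_1<\dots<\ell_j$ be the distinct positive lengths of the substituted words. A case specifies $j$, which variables are empty, and which have the $i$th of these lengths. It also specifies the states $q_i$ reached after $\ell_i$ columns, with $q_j$ accepting.

Cut each word after $\ell_1,\ell_2,\dots$ letters, counted in its reading direction. The $i$th pieces form a bundle. Its language consists of the non-empty column words that lead from $q_{i-1}$ to $q_i$ when blanks are supplied for the tracks that have already ended. The slots inherit the direction of their variable, and those of a backward variable are listed in reverse order.

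*Groups satisfying (L).* All variables of the group receive words of the same length. A case specifies the parity of this length and, if it is odd, all middle letters. Write each word as $x'x''x'''$ with $|x'|=|x'''|$ and $|x''|\le1$. The middle letters, if present, form a bundle whose language is a single column. All $x'$, read forward, and all $x'''$, read backward, form another bundle. Let $Y$ be its column word.

The column word of the substituted words together with their reversals is $YZ\,\eta(\tilde Y)$. Here $Z$ is fixed by the case, and $\eta$ exchanges the upper and lower half of each column. The constraints say that this word is accepted by a certain deterministic automaton. The set of such $Y$ is effectively regular. It is the union, over all states $q$, of the words $Y$ that lead to $q$ and for which $Z\eta(\tilde Y)$ is accepted from $q$.

In both constructions, the Parikh vector of a variable is the sum of those of its slots. So the counting constraints translate into a Presburger set, and each slot can inherit the weights of its variable. The legal substitutions generating a word now correspond bijectively, and with equal weights, to its parses in the constructed frames. ■

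## Appendix B. Proof of Lemma 10

**Lemma 10** *There is a constant $d$ such that every $U\in\Gamma^*$ has a rearrangement $U'$ with $\varphi(U')=\varphi(U)$ and at most $d$ defects. Moreover, $U'$ agrees with $U$ in the first $P$ and the last $P$ columns.*

**Proof** Let $\mu=|M|$. If $|U|\le2P$, take $U'=U$. Otherwise, keep the first and last $P$ columns. View the rest as a path from $1$ in the graph on $M$ that has an edge from $x$ to $x\varphi(\gamma)$, labelled $\gamma$, for each $\gamma\in\Gamma$.

Suppose the path has at least $(\mu+1)^2$ edges. Then it has $\mu+1$ consecutive visits, none of which is the first visit to its vertex. These visits contain a cycle of length at most $\mu$. Removing the cycle changes neither the endpoint nor the set of visited vertices. Repeat until fewer than $(\mu+1)^2$ edges remain.

Now reinsert every removed cycle at a visit to its base vertex in the remaining path, placing all copies of the same cycle next to one another. The resulting word $U'$ is a rearrangement of $U$ with the same image under $\varphi$. It is a concatenation of at most

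$$n=2P+(\mu+1)^2+\mu(|\Gamma|+1)^\mu$$

factors, each a single column or a power of a word of length at most $\mu$. Every factor has period $P=\mu!$. So each pair of different columns at distance $P$ straddles a boundary between factors, and $d=Pn$ suffices. ■
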